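\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Reg}{\mathrm{R}_{C_i}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Optimal Regret Rates for Risk-Averse Learning in Online Convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated convex games in which every agent minimizes the Conditional Value at Risk (CVaR) of a random cost and sees only samples of that cost. With $T$ episodes and about $T^a$ samples per episode, $a\in(0,1)$, Wang, Shen and Zavlanos obtained regret $\tO(T^{1-a/4})$. Under the same protocol, we give an algorithm with regret $\mathcal{O}(T^{1-a/2}/\sqrt{\ln T})$ with high probability, however the other agents behave. We prove a matching lower bound, including the logarithm. The algorithm uses a CVaR estimator that has less worst-case bias than the empirical CVaR and whose mean is still convex in the action. We then give two variants for agents that change their actions on a common timetable. A fixed timetable yields $\tO(T^{(3-a)/4})$, and a random one yields $\tO(\sqrt T+T^{(2-a)/3})$. Both rates are optimal up to logarithms against opponents that keep to the timetable. With a random timetable, one sample per episode suffices for regret $\tO(T^{2/3})$ and pseudo-regret $\tO(\sqrt T)$.
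\end{abstract}

\section{Introduction}
In an online convex game, several agents repeatedly choose actions, and each pays a cost that is convex in its own action and also depends on the actions of the others. Markets and routing networks are standard examples. An agent is judged by its regret, which compares its total cost with that of the best fixed action. When rare large costs matter, it is natural to replace the expected cost by the Conditional Value at Risk (CVaR), the mean of the worst $\alpha$-fraction of outcomes \cite{RU}.

This paper concerns CVaR regret under bandit feedback, a problem introduced by Wang, Shen and Zavlanos \cite{WSZ}. Their agents repeat each joint action about $T^a$ times and insert the empirical CVaR into a one-point gradient estimate. Their main theorem bounds the regret by $\tO(T^{1-a/4})$. Sample reuse, residual feedback \cite{WSZ} and momentum \cite{Mom} do not change this exponent, and we know of no better one for this problem. The exponent reappears in the bandit results of \cite{Vary} for a single agent in a drifting environment. That work reduces the sampling term to $\tO(T^{1-a/2})$, but only with gradient feedback and a cost density bounded above and below. Gradient feedback is also used in \cite{Nash} to learn equilibria of strongly monotone games. The bandit algorithms of \cite{CX} treat one agent facing a fixed distribution. For risk-neutral convex bandits, regret $\tO(\sqrt T)$ is attainable \cite{BEL,Lat,BJLR}, but these results need unbiased observations of the loss.

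Two difficulties prevent a direct use of the risk-neutral theory: (1) CVaR has no unbiased estimator, and a correction of the bias may destroy convexity; and (2) samples from different episodes cannot be pooled, because the other agents move unobserved. For the first, we replace CVaR by a positive mixture of CVaRs at nearby risk levels. The mixture is convex, and a polynomial mixing density makes it estimable without bias. For the second, we let the agents agree beforehand on the times at which they may change their actions. The resulting high-probability rates are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Protocol & Upper bound & Lower bound (Theorem \ref{thm:lower})\\
\midrule
No timetable, \cite{WSZ} & $\tO(T^{1-a/4})$ & \\
No timetable, Theorem \ref{thm:main} & $\mathcal{O}(T^{1-a/2}/\sqrt{\ln T})$ & $\Omega(T^{1-a/2}/\sqrt{\ln T})$\\
Fixed timetable, Corollary \ref{cor} & $\tO(T^{(3-a)/4})$ & $\tilde\Omega(T^{(3-a)/4})$\\
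Random timetable, Corollary \ref{cor} & $\tO(\sqrt T+T^{(2-a)/3})$ & $\tilde\Omega(\sqrt T+T^{(2-a)/3})$\\
\bottomrule
\end{tabular}
\end{center}

Our upper bounds hold against all opponents that respect the protocol, and in particular when every agent runs the same algorithm, as in \cite{WSZ}. The lower bounds are for this class of opponents. Only the last row requires a resource absent from \cite{WSZ}, namely a shared random seed.

Several ingredients come from earlier work. Levy et al.\ \cite{LCDS} treat the expected empirical CVaR as a convex surrogate and remove its bias by multilevel Monte Carlo \cite{Giles,BG}, in offline optimization with gradients. The same surrogate appears in the distributed zeroth-order method of \cite{Dist}, whose error bound with $n$ samples is still of order $n^{-1/4}$ at best. Polynomial estimators and moment-matching lower bounds for nonsmooth functionals are due to \cite{LNS,CL}, and holding actions over blocks is a familiar bandit device \cite{ADT}. Our update rule is a version of exploration by optimization \cite{LG,FRSS} and relies on a geometric theorem of Lattimore \cite{Lat}. The contributions here are the bounded, convexity-preserving bias correction, the use of a random timetable to run a multilevel estimator inside a game, and the matching upper and lower bounds.

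Section \ref{sec:problem} sets up the game. Section \ref{sec:main} gives the main algorithm, and Section \ref{sec:improve} gives its two variants. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusion} lists what remains open. The lemmas are proved in the appendices.

\section{Problem Definition}\label{sec:problem}
There are $N$ agents. Agent $i$ has a compact convex action set $\X_i\subset\mathbb{R}^{d_i}$, a risk level $\alpha_i\in(0,1]$, and an unknown random cost $J_i(x,\xi_i)$, where $x=(x_i,x_{-i})$ is the joint action. Its objective is $C_i(x)=\CVaR_{\alpha_i}[J_i(x,\xi_i)]$, where
\[
\CVaR_\beta[X]=\min_{\nu\in\mathbb{R}}\big\{\nu+\beta^{-1}\E(X-\nu)_+\big\}.
\]
The assumptions are those of \cite{WSZ}.

\begin{assumption}\label{as:convex}
For all $i$ and $\xi_i$, the cost $J_i(x,\xi_i)$ is convex in $x_i$ and takes values in $[-U,U]$.
\end{assumption}
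\begin{assumption}\label{as:lip}
For all $i$ and $\xi_i$, the map $x\mapsto J_i(x,\xi_i)$ is $L_0$-Lipschitz.
\end{assumption}
Our upper bounds use only Assumption \ref{as:convex}. The games in our lower bounds satisfy both.

In episode $t=1,\dots,T$, the agents choose their actions simultaneously, with independent private randomization. The joint action $x_t$ is played $n_t$ times. Agent $i$ sees only its own $n_t$ costs, which are generated by fresh independent copies of $\xi_i$. The other agents may base their choices on the whole past. The sampling strategy of \cite{WSZ} is
\begin{equation}\label{eq:schedule}
n_t=\lceil bU^2(T-t+1)^a\rceil,\qquad a,b\in(0,1),
\end{equation}
and the regret of agent $i$ is
\[
\Reg(T)=\sup_{z\in\X_i}\Reg(T,z),\qquad
\Reg(T,z)=\sum_{t=1}^T\big(C_i(x_t)-C_i(z,x_{-i,t})\big).
\]
The weaker quantity $\sup_z\E\,\Reg(T,z)$ is the pseudo-regret.

From now on we fix $i$, write $\alpha=\alpha_i$ and $d=d_i$, and assume $T\ge2$. A union bound extends each guarantee to all agents. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The symbols $\mathcal{O}$ and $\Omega$ also hide problem parameters, and a tilde also hides logarithms.

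It is convenient to normalize the cost. Let
\[
Z(x,\xi_i)=\frac{J_i(x,\xi_i)+U}{2U}\in[0,1],\qquad
S_x(y)=\PP\{Z(x,\xi_i)>y\},\qquad
\bar C(x)=\frac{C_i(x)+U}{2U}.
\]
Then $\bar C(x)=\CVaR_\alpha[Z(x,\xi_i)]$. Since $S_x$ is nonincreasing, every $\beta\in(0,1]$ satisfies
\begin{equation}\label{eq:distortion}
\beta\,\CVaR_\beta[Z(x,\xi_i)]=\min_{\nu\in[0,1]}\Big\{\beta\nu+\int_\nu^1S_x(y)\,dy\Big\}=\int_0^1\min\{S_x(y),\beta\}\,dy .
\end{equation}
This quantity is convex in $x_i$, because it is a partial minimum of a function that is jointly convex in $(x_i,\nu)$. Both facts hold for any law of $\xi_i$, including an empirical one.

\section{A Bias-Corrected Risk-Averse Learning Algorithm}\label{sec:main}
The algorithm combines a CVaR estimator with a learner for convex bandits. In \cite{WSZ}, an estimation error of order $n^{-1/2}$ is divided by a smoothing radius, which leads to regret $n^{-1/4}$ per episode. We avoid this loss by letting the learner minimize the mean of the estimator. The bias then enters the regret additively, provided that this mean is convex.

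Let $Z_1,\dots,Z_n$ be the normalized costs observed at a joint action $x$, and let $j(y)$ be the number of them that exceed $y$. For weights $w_0,\dots,w_n$, define
\begin{equation}\label{eq:estimator}
Y=\int_0^1w_{j(y)}\,dy,\qquad G(x)=\E Y.
\end{equation}
The estimate $Y$ is computed by sorting the samples. By \eqref{eq:distortion}, the weights $\min\{1,j/(\alpha n)\}$ give the empirical CVaR. Appendix A.1 constructs better weights explicitly.

\begin{lemma}\label{lem:estimator}
Let Assumption \ref{as:convex} hold. There is a universal constant $c_1\ge1$ such that, for every $n\ge1$ and $\lambda\in[1,n]$, some weights depending only on $(n,\lambda,\alpha)$ have the following properties:
\begin{enumerate}
\item $G$ is convex in $x_i$ and $0\le G\le c_1$;
\item $|G(x)-\bar C(x)|\lesssim(\alpha n\lambda)^{-1/2}$ for all $x$;
\item $Y^2\le c_1\alpha^{-1}\big(1+e^{\lambda/2}/\sqrt n\big)$ for every sample.
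\end{enumerate}
\end{lemma}

The parameter $\lambda$ trades the bias against the range of the estimate. The next lemma, proved in Appendix A.2, supplies the learner. Its bound depends on the second moment of the feedback and not on its range, which will be essential in Section \ref{sec:random}.

\begin{lemma}\label{lem:learner}
Let $V,B\ge1$ and $\gamma\in(0,1)$. Suppose that in each round $k=1,\dots,T$, a convex function $f_k:\X_i\to[0,1]$ is chosen on the basis of the past. A learner then draws $x_{i,k}\in\X_i$ with fresh randomness and receives $Y_k\in[-B,B]$. Suppose that, given the past, $f_k$ and $x_{i,k}$, the feedback $Y_k$ has mean $f_k(x_{i,k})$ and second moment at most $V$. There is a learner $\mathsf{L}(T,V,B,\gamma)$ for which, with probability at least $1-\gamma$,
\[
\max_{K\le T}\ \sup_{z\in\X_i}\ \sum_{k=1}^K\big(f_k(x_{i,k})-f_k(z)\big)\lesssim d^{5/2}\sqrt{VT}\,\ln(dT/\gamma).
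\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Bias-corrected risk-averse learning (agent $i$)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, sample sizes $n_t$, risk level $\alpha$, confidence $\gamma$, parameter $W\ge2$.
\STATE Set $V=2W/\alpha$ and start $\mathsf{L}(T,V,\sqrt V,\gamma)$.
\FOR{$t=1,\dots,T$}
\STATE Draw $x_{i,t}$ from $\mathsf{L}$, play it $n_t$ times, and record the costs.
\STATE Compute $Y_t$ by \eqref{eq:estimator}, with the weights of Lemma \ref{lem:estimator} for $n_t$ and $\lambda_t=\min\{n_t,\ln(W^2n_t)\}$.
\STATE Return $Y_t/c_1$ to $\mathsf{L}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:convex} hold. For any sample sizes and any behavior of the other agents, Algorithm \ref{alg:main} satisfies, with probability at least $1-\gamma$,
\begin{equation}\label{eq:general}
\Reg(T)\lesssim\frac{U}{\sqrt\alpha}\Big(d^{5/2}\sqrt{WT}\,\ln(dT/\gamma)+\sum_{t=1}^T\frac1{\sqrt{n_t\lambda_t}}\Big).
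\end{equation}
In particular, let $n_t$ follow \eqref{eq:schedule} and let $W=2T^{(1-a)/2}$. For all $T\ge T_0(a,b,U,d,\gamma)$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:rate}
\Reg(T)\lesssim\frac{T^{1-a/2}}{\sqrt{\alpha b\ln T}}.
\end{equation}
\end{theorem}
\begin{proof}
We have $\lambda_t\in[1,n_t]$ and $e^{\lambda_t/2}\le W\sqrt{n_t}$, so Lemma \ref{lem:estimator} gives $(Y_t/c_1)^2\le V$. Let $G_t$ be the mean function of the estimator in episode $t$. Lemma \ref{lem:learner} applies to $f_t=G_t(\cdot,x_{-i,t})/c_1$. For every $z$,
\[
\frac{\Reg(T,z)}{2U}\le c_1\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(z)\big)+2\sum_{t=1}^T\sup_x|G_t(x)-\bar C(x)|.
\]
The two lemmas now give \eqref{eq:general}.

Under \eqref{eq:schedule}, put $s=T-t+1$. If $s>\sqrt T$, then $n_t\ge bU^2T^{a/2}$ and $W^2n_t\ge bU^2T^{1-a/2}$. For large $T$ this gives $\lambda_t\ge\frac12\ln T$. Each term with $s\le\sqrt T$ is at most $1$, so
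\[
\sum_{t=1}^T\frac1{\sqrt{n_t\lambda_t}}\le\sqrt T+\frac{\sqrt2}{U\sqrt{b\ln T}}\sum_{s=1}^Ts^{-a/2}\le\sqrt T+\frac{2\sqrt2\,T^{1-a/2}}{U\sqrt{b\ln T}}.
\]
Finally, $\sqrt{WT}=\sqrt2\,T^{(3-a)/4}$ and $1/2<(3-a)/4<1-a/2$. The other terms are therefore of lower order, and \eqref{eq:rate} follows.
\end{proof}

Theorem \ref{thm:main} doubles the exponent with which the average regret decays in \cite{WSZ}. Moreover, the right side of \eqref{eq:rate} does not involve the dimension, the number of agents, the Lipschitz constant or the diameter.

The learner of Lemma \ref{lem:learner} solves convex problems of size exponential in $d$. In Algorithm \ref{alg:main} this can be avoided. The method of \cite[Theorem 1]{BJLR} runs in polynomial time given oracle access to the action set. With high probability, it has regret $\tO(d^{3/2}\sqrt T)$ for adaptively chosen convex losses with values in $[0,1]$ and conditionally centered noise $\zeta$ with $\E e^{\zeta^2}\le2$. Dividing our feedback by $3\sqrt V$ gives $|\zeta|\le2/3$, so that method can replace $\mathsf{L}$. Only the lower-order term of \eqref{eq:general} changes. None of our proofs relies on this substitution.

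\section{Improving the Regret with a Common Timetable}\label{sec:improve}
The rate \eqref{eq:rate} is set by the number of samples available at one joint action. Agents that have agreed on the sequence $n_t$ can also agree to hold their actions for several episodes.

A \emph{timetable} is a partition of $\{1,\dots,T\}$ into consecutive blocks. It may be random, in which case it is independent of the cost noise and of all private randomization. An agent \emph{follows} the timetable if it plays one action throughout each block. It may know the law of the timetable, but it chooses this action without consulting the random lengths of the current and later blocks. The number of samples per episode is unchanged, and regret is still counted in every episode.

We first assume $T\ge8$ and $n_t\ge n$ for all $t$, and we return to \eqref{eq:schedule} in Corollary \ref{cor}.

\subsection{Pooling Samples over Fixed Blocks}
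The first variant uses blocks of length $m=\lceil\sqrt{T/n}\rceil$. It runs Algorithm \ref{alg:main} with $W=2$, treating each of the $\lfloor T/m\rfloor\ge2$ complete blocks as one episode with $mn$ samples. It plays any fixed action in the remaining episodes.

\begin{theorem}\label{thm:fixed}
Let Assumption \ref{as:convex} hold, and let the other agents follow this timetable. With probability at least $1-\gamma$,
\[
\Reg(T)\lesssim\frac{Ud^{5/2}}{\sqrt\alpha}\big(\sqrt T+T^{3/4}n^{-1/4}\big)\ln(dT/\gamma).
\]
\end{theorem}
\begin{proof}
Multiplying \eqref{eq:general} by $m$ bounds the regret on the complete blocks by a universal multiple of
\[
U\alpha^{-1/2}\big(d^{5/2}\sqrt{mT}\ln(dT/\gamma)+T/\sqrt{mn}\big).
\]
The remaining episodes add at most $2Um\le2U\sqrt{mT}$. Now use $\sqrt{T/n}\le m\le1+\sqrt{T/n}$.
\end{proof}

\subsection{Reducing the Bias with Random Blocks}\label{sec:random}
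Long blocks reduce the bias but leave few updates. The second variant obtains the bias of a long block while keeping most blocks short. Fix an integer $L\ge1$ and $\theta\in(0,1]$. A shared seed generates independent levels $\ell_1,\ell_2,\dots\in\{0,\dots,L\}$ with
\[
\PP\{\ell_k=l\}=\theta2^{-l},\qquad l=1,\dots,L,
\]
and with the remaining mass at $0$. Block $k$ lasts $2^{\ell_k}$ episodes, or until the horizon is reached. Let $\hat C_s$ be the empirical CVaR of the first $s$ normalized costs of a block. At the end of a block of level $\ell$, the agent forms the multilevel estimate (compare \cite{BG,LCDS})
\begin{equation}\label{eq:mlmc}
Y=\begin{cases}\hat C_n,&\ell=0,\\[2pt]
\hat C_n+\theta^{-1}2^\ell\big(\hat C_{n2^\ell}-\hat C_{n2^{\ell-1}}\big),&\ell\ge1.\end{cases}
\end{equation}
Appendix B establishes its properties.

\begin{lemma}\label{lem:mlmc}
Let Assumption \ref{as:convex} hold, and let $G(x)$ be the mean of \eqref{eq:mlmc} at the joint action $x$. Then $G$ is convex in $x_i$, takes values in $[0,1]$, and satisfies $|G-\bar C|\le(\alpha n2^L)^{-1/2}$. Moreover,
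\[
\E Y^2\le V:=2+\frac{12L}{\alpha n\theta},\qquad |Y|\le B:=1+\frac{2^L}\theta.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Risk-averse learning with a random timetable (agent $i$)}\label{alg:random}
\begin{algorithmic}[1]
\REQUIRE $T$, $n$, $\alpha$, $\gamma$, $L$, $\theta$, and a shared seed.
\STATE Start $\mathsf{L}(T,V,B,\gamma/2)$ with $V$ and $B$ from Lemma \ref{lem:mlmc}.
\FOR{blocks $k=1,2,\dots$ until the horizon is reached}
\STATE Draw $x_{i,k}$ from $\mathsf{L}$, and then read the level $\ell_k$.
\STATE Play $x_{i,k}$ for $2^{\ell_k}$ episodes and return the estimate \eqref{eq:mlmc} to $\mathsf{L}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
Let Assumption \ref{as:convex} hold, and let the other agents follow the timetable of Algorithm \ref{alg:random}.
\begin{enumerate}
\item If $L=\max\{1,\lceil\log_2(T^{2/3}n^{-1/3})\rceil\}$ and $\theta=2^L/T$, then with probability at least $1-\gamma$,
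\[
\Reg(T)\lesssim\frac{Ud^{5/2}}{\sqrt\alpha}\big(\sqrt T+T^{2/3}n^{-1/3}\big)\ln^{3/2}(dT/\gamma).
\]
\item If $L=\lceil\log_2T\rceil$, $\theta=1$ and $\gamma=1/T$, then for every $n\ge1$,
\[
\sup_{z\in\X_i}\E\,\Reg(T,z)\lesssim\frac{Ud^{5/2}}{\sqrt\alpha}\sqrt T\,\ln^{5/2}(dT).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Index actions by blocks, and put $f_k=G(\cdot,x_{-i,k})$ and $r_k(z)=f_k(x_{i,k})-f_k(z)$. For the analysis, complete the last block with fictitious samples, and set $f_k=0$ and $Y_k=0$ in all later rounds up to $T$. The level $\ell_k$ is independent of the past and of the joint action of block $k$. By Lemma \ref{lem:mlmc}, the hypotheses of Lemma \ref{lem:learner} therefore hold.

\emph{Part 1.} Since $T\ge8$, we have $\theta\le1$. Let $X_k=2^{\ell_k}\mathbf 1\{\ell_k\ge1\}$. Separate the first episode of each block from the others, and charge each of the others the largest possible regret $2U$. This gives
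\begin{equation}\label{eq:split}
\frac{\Reg(T)}{2U}\le\sup_z\sum_{k=1}^Tr_k(z)+\frac{2T}{\sqrt{\alpha n2^L}}+\sum_{k=1}^TX_k.
\end{equation}
The $X_k$ are independent, lie in $[0,2^L]$ and have mean $\theta L$. Since $e^u\le1+2u$ on $[0,1]$, we get $\E\exp(2^{-L}\sum_kX_k)\le e^{2L}$. Thus $\sum_kX_k\le2^L(2L+\ln(2/\gamma))$ with probability at least $1-\gamma/2$. With the same probability, Lemma \ref{lem:learner} bounds the first term of \eqref{eq:split}, and
\[
\sqrt{VT}\lesssim\sqrt T+T\sqrt{L/(\alpha n2^L)}.
\]
The claim follows from $T/\sqrt{n2^L}\le T^{2/3}n^{-1/3}$, $2^L\le2+2T^{2/3}n^{-1/3}$ and $L\lesssim\ln T$.

\emph{Part 2.} Fix $z$. Let $\tau_k$ be the number of episodes left when block $k$ starts, with $\tau_k=0$ after the horizon. Block $k$ has length $\min\{2^{\ell_k},\tau_k\}$. Given the past and the joint action of the block, this length has mean $h(\tau_k)$, where $h(\tau)=\E\min\{2^{\ell_1},\tau\}\le L+1$. Hence
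\[
\frac{\E\,\Reg(T,z)}{2U}\le\E\sum_{k=1}^Th(\tau_k)r_k(z)+2\sqrt{T/\alpha}.
\]
On every path, $h(\tau_k)$ is nonnegative and nonincreasing in $k$. Summation by parts gives
\[
\sum_{k=1}^Th(\tau_k)r_k(z)\le(L+1)\max_{0\le K\le T}\sum_{k=1}^Kr_k(z).
\]
The maximum never exceeds $T$. By Lemma \ref{lem:learner} with $V\lesssim L/\alpha$, it is $\lesssim d^{5/2}\sqrt{LT/\alpha}\ln(dT)$ outside an event of probability at most $1/T$. Taking expectations proves the claim.
\end{proof}

To use the sampling strategy \eqref{eq:schedule}, restart either variant on each stage $\{t:2^j\le T-t+1<2^{j+1}\}$, with $n=\lceil bU^22^{ja}\rceil$ and confidence $\gamma/T$. On stages shorter than $8$ episodes, play any fixed action.

\begin{corollary}\label{cor}
Let Assumption \ref{as:convex} hold, let $n_t$ follow \eqref{eq:schedule}, and let the other agents follow the timetable. With probability at least $1-\gamma$, the fixed timetable gives $\Reg(T)=\tO(T^{(3-a)/4})$, and the random timetable gives $\Reg(T)=\tO(\sqrt T+T^{(2-a)/3})$.
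\end{corollary}
\begin{proof}
The regret is at most the sum of the regrets of the stages. At most four stages are shorter than $8$, and they contribute $\mathcal{O}(U)$. Stage $j$ has at most $2^j$ episodes. It contributes $\tO(2^{j(3-a)/4})$ by Theorem \ref{thm:fixed}, or $\tO(2^{j/2}+2^{j(2-a)/3})$ by part 1 of Theorem \ref{thm:random}. Sum these over $2^j\le T$.
\end{proof}

The random timetable thus reaches $\tO(\sqrt T)$ for every $a\ge1/2$. With one sample per episode, Theorem \ref{thm:random} gives $\tO(T^{2/3})$, which is below the bound of \cite{WSZ} for every $a\in(0,1)$.

\section{Lower Bounds}\label{sec:lower}
We now show that each of the three rates is the best possible for its protocol. Agent $i$ has action set $[0,1]$, faces one opponent whose own cost is zero, and may know the game. We call a game \emph{admissible} if it satisfies Assumptions \ref{as:convex} and \ref{as:lip} with $L_0\le2U$ and its action sets have diameter at most $2$. In the next two lemmas, both agents follow a deterministic timetable with block lengths $m_1,m_2,\dots$. The first lemma limits short blocks and the second limits long ones. Both are proved in Appendix C.

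\begin{lemma}\label{lem:short}
There is a universal $c_2>0$ with the following property. Let $\alpha\in(0,1)$, let $n_t\le n$ for all $t$, and let the integer $M\ge1$ satisfy
\[
\ln T\le c_2\,\alpha(1-\alpha)nM,\qquad M\ln^2T\le c_2T.
\]
Suppose that blocks of length at most $M$ cover at least $T/2$ episodes. Then there are an admissible game and an opponent such that every strategy of agent $i$ has, with probability at least $3/8$,
\[
\Reg(T)\gtrsim UT\sqrt{\frac{1-\alpha}{\alpha nM\ln T}}.
\]
One game and one opponent serve for all timetables that have no block longer than $M$.
\end{lemma}

\begin{lemma}\label{lem:long}
There are an admissible game and an opponent, neither depending on the timetable, such that every strategy of agent $i$ has $\Reg(T)\ge\frac U7(\sum_km_k^2)^{1/2}$ with probability at least $1/48$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$, let $n_t$ follow \eqref{eq:schedule}, and let $T$ be sufficiently large. For every timetable and every strategy of agent $i$ that follows it, there are an admissible game and an opponent following the timetable such that, with probability at least $1/96$:
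\begin{enumerate}
\item $\Reg(T)\gtrsim\sqrt{1-\alpha}\;T^{1-a/2}/\sqrt{\alpha b\ln T}$, if all blocks have length one;
\item $\Reg(T)=\Omega(T^{(3-a)/4}/\sqrt{\ln T})$, if the timetable is deterministic;
\item $\Reg(T)=\Omega(\sqrt T+T^{(2-a)/3}/\sqrt{\ln T})$, for an arbitrary random timetable.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $n=n_1$, which is at most $2bU^2T^a$ for large $T$. Each value of $M$ below satisfies the two inequalities of Lemma \ref{lem:short} for large $T$. Part 1 is that lemma with $M=1$.

For part 2, take $M=\lceil T^{(1-a)/2}\rceil$. If blocks of length at most $M$ cover at least half of the episodes, apply Lemma \ref{lem:short}. Otherwise $\sum_km_k^2\ge MT/2$, and Lemma \ref{lem:long} applies.

For part 3, take $M=\lceil T^{(2-a)/3}\rceil$. If some block is longer than $M$ with probability at least $1/2$, use the opponent of Lemma \ref{lem:long}. Otherwise use the opponent in the last sentence of Lemma \ref{lem:short}. Neither opponent consults the block lengths, so we may condition on the timetable. This gives regret $\Omega(T^{(2-a)/3}/\sqrt{\ln T})$ with probability at least $1/96$. Since $\sum_km_k^2\ge T$ always holds, Lemma \ref{lem:long} also gives $\Omega(\sqrt T)$. Use whichever construction gives the larger bound.
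\end{proof}

Blocks of length one impose no restriction, so part 1 concerns the protocol of Theorem \ref{thm:main}. For $\alpha\le1/2$, it matches \eqref{eq:rate} up to a universal constant. The opponent in Lemma \ref{lem:short} acts in dimension $\mathcal{O}(\ln T)$, a quantity on which none of the upper bounds depends. Appendix C.1 also shows that a scalar opponent gives the same lower bounds up to a factor of order $\ln T$.

\section{Conclusion}\label{sec:conclusion}
We determined the worst-case CVaR regret of online convex games with about $T^a$ bandit samples per episode. It is of order $T^{1-a/2}/\sqrt{\ln T}$ against arbitrary opponents. Up to logarithms, it falls to $T^{(3-a)/4}$ with a fixed timetable and to $\sqrt T+T^{(2-a)/3}$ with a random one. Two questions remain open. First, our lower bounds do not cover methods that work only when all agents run one prescribed algorithm, and such methods might be faster. Second, we do not know a polynomial-time learner that attains the bounds of Theorem \ref{thm:random}.

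\begin{thebibliography}{99}\small
\bibitem{ADT} R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
\bibitem{BJLR} A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{BG} J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
\bibitem{BEL} S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. STOC, 2017.
\bibitem{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 2011.
\bibitem{CX} A. R. Cardoso and H. Xu. Risk-averse stochastic convex bandit. AISTATS, 2019.
\bibitem{Der} M.-M. Derriennic. Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. J. Approx. Theory 31, 1981.
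\bibitem{FRSS} D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. Oper. Res. 56, 2008.
\bibitem{Lat} T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. Math. Stat. Learn. 2, 2020. Numbering as in arXiv:2006.00475.
\bibitem{LG} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. COLT, 2021.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 1999.
\bibitem{LCDS} D. Levy, Y. Carmon, J. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.
\bibitem{RU} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. J. Risk 2, 2000.
\bibitem{Dist} S. Wang, K. Huang, L. Xu and K. H. Johansson. Distributed risk-averse optimization via CVaR. arXiv:2609.04460, 2026.
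\bibitem{Vary} S. Wang, Z. Wang and K. H. Johansson. Risk-averse learning with varying risk levels. arXiv:2512.22986, 2025.
\bibitem{Mom} Z. Wang, Y. Shen, Z. Bell, S. Nivison, M. Zavlanos and K. H. Johansson. A zeroth-order momentum method for risk-averse online convex games. arXiv:2209.02838, 2022.
\bibitem{WSZ} Z. Wang, Y. Shen and M. Zavlanos. Risk-averse no-regret learning in online convex games. ICML, 2022.
\bibitem{Nash} Z. Wang, Y. Shen, M. Zavlanos and K. H. Johansson. Learning of Nash equilibria in risk-averse games. arXiv:2403.10399, 2024.
\end{thebibliography}

\section*{A. Proofs of the Lemmas for Algorithm \ref{alg:main}}

\subsection*{A.1 Proof of Lemma \ref{lem:estimator}}
Write $B_j(p)=\binom njp^j(1-p)^{n-j}$. These polynomials form a basis of the polynomials of degree at most $n$, and $\int_0^1B_j=1/(n+1)$. We first bound the coefficients of a low-degree polynomial in this basis. The argument uses the known spectrum of the Bernstein--Durrmeyer operator \cite{Der}, which we recompute.

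\begin{lemma}\label{lem:bernstein}
If $g=\sum_{j=0}^ng_jB_j$ has degree at most $k$, where $1\le k\le n/2$, then
\[
\sum_{j=0}^ng_j^2\le(n+1)\,e^{4k^2/n}\int_0^1g^2.
\]
\end{lemma}
\begin{proof}
The operator $Dh=(n+1)\sum_j\langle B_j,h\rangle B_j$ is self-adjoint on $L^2[0,1]$. For $l\le k$,
\[
(n+1)\langle B_j,p^l\rangle=\frac{(j+1)\cdots(j+l)}{(n+2)\cdots(n+l+1)}.
\]
When $j$ is binomial with parameters $(n,p)$, the mean of the numerator is a polynomial in $p$ of degree $l$ with leading coefficient $n(n-1)\cdots(n-l+1)$. Hence $D$ preserves the polynomials of degree at most $k$ and is triangular on them, with eigenvalues
\[
\mu_l=\prod_{s=1}^l\frac{n+1-s}{n+1+s},\qquad l=0,\dots,k.
\]
The smallest is $\mu_k$, and $1/\mu_k\le\exp(\sum_{s\le k}4s/n)\le e^{4k^2/n}$. Let $h$ be the polynomial of degree at most $k$ with $Dh=g$. Then $g_j=(n+1)\langle B_j,h\rangle$, so
\[
\sum_jg_j^2=(n+1)\langle h,g\rangle\le(n+1)\|g\|_2^2/\mu_k.\qedhere
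\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:estimator}]
If $\alpha n\lambda<648$, take $w_j=j/n$. Then $Y\in[0,1]$ is the sample mean and $|G-\bar C|\le1$, so all three claims hold. Otherwise, let $r$ be the largest odd integer with $72r^2\le n\lambda$. Then $r\ge1$ and $n\lambda<72(r+2)^2\le648r^2$. With $s=\sqrt\alpha$ and $k=3r$, we obtain
\begin{equation}\label{eq:r}
r\gtrsim\sqrt{n\lambda},\qquad rs\ge1,\qquad k^2\le n\lambda/8,\qquad k\le n/2.
\end{equation}

\emph{Step 1: a polynomial density concentrated near $\alpha$.} For $|u|\le2$, define the Jackson-type kernel
\[
Q(u)=\Big(\frac{\sin(r\arcsin(u/2))}{u}\Big)^6.
\]
Since $r$ is odd, $Q$ is an even polynomial of degree $6(r-1)$. From $|\sin r\vartheta|\le\min\{1,r|\sin\vartheta|\}$, we get $Q(u)\le\min\{r,1/|u|\}^6$. If $|u|\le1/r$, then $r\arcsin(|u|/2)\in[r|u|/2,\pi/4]$, and so $Q(u)\ge(r/\pi)^6$.

The function $P(\beta)=Q(\sqrt\beta-s)+Q(\sqrt\beta+s)$ is even in $\sqrt\beta$. It is therefore a polynomial in $\beta$ of degree at most $3(r-1)$, and it is nonnegative on $[0,1]$. For any continuous $F$,
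\[
\int_0^1F(\beta)P(\beta)\,d\beta=\int_{-1}^1F(v^2)\,Q(v-s)\,2|v|\,dv.
\]
Restricting the integral to $v\in[s-1/(2r),s]\subset[s/2,s]$ gives $\int_0^1P\gtrsim sr^5$. With $u=v-s$, we have $2|v|\,|v^2-s^2|\le16(s^2|u|+|u|^3)$. The upper bound on $Q$ then gives
\[
\int_0^1|\beta-\alpha|P(\beta)\,d\beta\lesssim s^2r^4+r^2\le2s^2r^4.
\]
Thus $H=P/\int_0^1P$ is a probability density on $[0,1]$ with
\begin{equation}\label{eq:H}
\int_0^1|\beta-\alpha|H(\beta)\,d\beta\lesssim\sqrt\alpha/r.
\end{equation}

\emph{Step 2: convexity and bias.} Define
\[
\psi(p)=\frac1\alpha\int_0^1\min\{p,\beta\}H(\beta)\,d\beta,\qquad p\in[0,1].
\]
This function is concave, nondecreasing and $1/\alpha$-Lipschitz, and $\psi(0)=0$. Since $\psi''=-H/\alpha$, it is a polynomial of degree at most $k$. Define the weights by $\psi=\sum_jw_jB_j$. By \eqref{eq:H} and \eqref{eq:r},
\begin{equation}\label{eq:psi}
\sup_p|\psi(p)-\min\{1,p/\alpha\}|\lesssim\frac1{r\sqrt\alpha}\lesssim(\alpha n\lambda)^{-1/2}.
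\end{equation}
In particular, $0\le\psi\lesssim1$. The count $j(y)$ is binomial with parameters $(n,S_x(y))$. Using \eqref{eq:distortion}, we get
\[
G(x)=\int_0^1\psi(S_x(y))\,dy=\frac1\alpha\int_0^1\beta\,\CVaR_\beta[Z(x,\xi_i)]\,H(\beta)\,d\beta.
\]
The last expression is convex in $x_i$ because $H\ge0$. The middle expression gives $0\le G\lesssim1$. Together with \eqref{eq:distortion} and \eqref{eq:psi}, it also gives claim 2.

\emph{Step 3: the size of the weights.} Let $g=\psi-\sum_j\psi(j/n)B_j$. The $l$-th binomial moment has degree at most $l$ in $p$, so $g$ has degree at most $k$. Concavity of $\psi$ gives $g\ge0$, and its Lipschitz bound gives $g\le1/(2\alpha\sqrt n)$. Since $\psi$ is nondecreasing and $\psi(0)=0$,
\[
\int_0^1g\le\Big(\frac1n-\frac1{n+1}\Big)\sum_{j=1}^n\psi(j/n)\le\frac{\psi(1)}{n+1}.
\]
Therefore $(n+1)\int_0^1g^2\lesssim1/(\alpha\sqrt n)$. Lemma \ref{lem:bernstein} and \eqref{eq:r} yield
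\[
\sum_{j=0}^n\big(w_j-\psi(j/n)\big)^2\lesssim\frac{e^{\lambda/2}}{\alpha\sqrt n}.
\]
Claim 3 follows from $|Y|\le\max_j|w_j|$ and $0\le\psi\lesssim1$.
\end{proof}

\subsection*{A.2 Proof of Lemma \ref{lem:learner}}
We use the following published result.

\begin{lemma}[{\cite[Theorem 3]{Lat}}]\label{lem:lattimore}
Let $\mathcal K\subset\mathbb{R}^d$ be a convex body containing a unit ball, and let $m=1/((T+1)\operatorname{diam}(\mathcal K)^2)$. Let $\mathcal F_0$ be the set of $T$-Lipschitz, $m$-strongly convex functions from $\mathcal K$ to $[0,1]$. For every $\bar f\in\mathcal F_0$ and every finitely supported law $\mu$ on $\mathcal F_0$, there is a probability measure $\rho$ on $\mathcal K$ with
\[
\int\bar f\,d\rho-\int\min_{\mathcal K}f\,d\mu(f)\le\frac1T+\kappa_0\Big(\iint(\bar f-f)^2\,d\rho\,d\mu(f)\Big)^{1/2},
\]
where $\kappa_0^2$ is a universal multiple of $d^4\ln(Td/m)$.
\end{lemma}

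\begin{proof}[Proof of Lemma \ref{lem:learner}]
The argument adapts the exploration-by-optimization analysis of \cite{LG,FRSS} to feedback with a bounded second moment. In this proof, $x$ and $z$ denote actions of agent $i$.

\emph{Step 1: discretization.} Passing to the affine hull, we may assume that $\X_i$ has nonempty interior. By John's theorem, we may choose coordinates with $2\mathbb B\subset\X_i\subset2d\,\mathbb B$, where $\mathbb B$ is the unit ball. Let $\mathcal K=(1-1/T)\X_i\supset\mathbb B$, and let $\mathcal F$ be the set of convex $T$-Lipschitz functions from $\mathcal K$ to $[0,1]$. Every point of $\mathcal K$ is the center of a ball of radius $2/T$ inside $\X_i$. Hence each $f_k$ restricts to a member of $\mathcal F$.

Put $\kappa=1+\kappa_0\lesssim d^2\sqrt{\ln(dT)}$. Let $\A\subset\mathcal K$ be a net of radius $1/(3\kappa T^2)$ with $\ln|\A|\lesssim d\ln(dT)$. Convexity gives $f_k((1-1/T)z)\le f_k(z)+1/T$ for $z\in\X_i$. Restricting the comparator to $\A$ therefore changes the regret by at most $2$.

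We claim that for every law $\nu$ on $\A$ and all $\bar f,f_z\in\mathcal F$, $z\in\A$, some law $p$ on $\A$ satisfies
\begin{equation}\label{eq:ratio}
\sum_{z,x}\nu(z)p(x)\big(f_z(x)-f_z(z)\big)\le\frac4T+\kappa\sqrt{E(p)},
\qquad E(p):=\sum_z\nu(z)\int(f_z-\bar f)^2\,dp.
\end{equation}
The map $f\mapsto(f+m\|\cdot\|^2)/2$ sends $\mathcal F$ into $\mathcal F_0$, and $m\|\cdot\|^2\le1/T$ on $\mathcal K$. Applying Lemma \ref{lem:lattimore} to the images gives $\rho$ with
\[
\int\bar f\,d\rho-\sum_z\nu(z)f_z(z)\le3/T+\kappa_0\sqrt{E(\rho)}.
\]
By Cauchy--Schwarz, replacing $\bar f$ on the left by $\sum_z\nu(z)f_z$ adds at most $\sqrt{E(\rho)}$. Let $p$ be the image of $\rho$ under rounding to $\A$. Rounding changes the left side by at most $1/(3\kappa T)$ and $\sqrt E$ by at most $2/(3\kappa T)$. This proves \eqref{eq:ratio}.

\emph{Step 2: one round.} The learner rounds $Y_k$ at random to a neighboring integer $o_k$, preserving the mean. Then $o_k$ lies in a fixed finite set and has conditional second moment at most $V+1/4\le2V$. Let $\mathcal M$ be the set of kernels $P(o|x)$ from $\A$ to this set that have second moments at most $2V$ and whose mean $f^P$ is the restriction of a member of $\mathcal F$. The set $\mathcal M$ is convex, and it is compact by the Arzel\`a--Ascoli theorem.

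Fix $\eta\in(0,1]$ and a positive law $q$ on $\A$. For positive laws $p$ and $q'(\cdot|x,o)$ on $\A$, define
\[
\Gamma(p,q';z,P)=\eta\sum_xp(x)\big(f^P(x)-f^P(z)\big)+\sum_{x,o}p(x)P(o|x)\sqrt{\frac{q(z)}{q'(z|x,o)}}.
\]
We show that some pair $(p,q')$ satisfies
\begin{equation}\label{eq:exo}
\Gamma(p,q';z,P)\le1+4\eta/T+5\eta^2\kappa^2V\qquad\text{for all }z\in\A,\ P\in\mathcal M.
\end{equation}

Consider $\sum_z\nu(z)\Gamma(p,q';z,P_z)$, where $\nu$ is a law on $\A$ and each $P_z\in\mathcal M$. It is linear in the array $(\nu(z)P_z)_z$, which ranges over a compact convex set. The variables $p(x)$ and $\omega(z,x,o)=p(x)q'(z|x,o)$ also range over a convex set. The expression is continuous and convex in them, because $p^{3/2}\omega^{-1/2}$ is the perspective of the convex function $\omega^{-1/2}$. By Sion's minimax theorem, it suffices to bound the infimum over $(p,q')$ by $1+4\eta/T+4\eta^2\kappa^2V$ for each fixed $\nu$ and $(P_z)_z$.

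Let $f_z\in\mathcal F$ extend the mean of $P_z$. Put $\bar P=\sum_zq(z)P_z$ and $\bar f=\sum_zq(z)f_z$, and take $p$ from \eqref{eq:ratio}. Set $q'(z|x,o)=q(z)P_z(o|x)/\bar P(o|x)$, with $q'=q$ where the denominator vanishes. To make these laws positive, mix each with $q$ and let the mixing weight tend to zero. The infimum is then at most
\[
\frac{4\eta}T+\eta\kappa\sqrt{E(p)}+\sum_{z,x}\nu(z)p(x)A_{z,x},
\qquad A_{z,x}:=\sum_o\sqrt{P_z(o|x)\bar P(o|x)}.
\]
Suppressing the argument $(o|x)$, Cauchy--Schwarz gives
\[
\big(f_z(x)-\bar f(x)\big)^2\le\sum_oo^2\big(\sqrt{P_z}+\sqrt{\bar P}\big)^2\cdot\sum_o\big(\sqrt{P_z}-\sqrt{\bar P}\big)^2\le16V(1-A_{z,x}).
\]
The infimum is therefore at most
\[
1+\frac{4\eta}T+\eta\kappa\sqrt{E(p)}-\frac{E(p)}{16V}\le1+\frac{4\eta}T+4\eta^2\kappa^2V,
\]
which proves \eqref{eq:exo}.

\emph{Step 3: the learner.} Let $q_1$ be uniform on $\A$. In round $k$, choose $(p,q')$ satisfying \eqref{eq:exo} for $q=q_k$, draw $x_{i,k}\sim p$, and set $q_{k+1}=q'(\cdot|x_{i,k},o_k)$.

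Let $r_k(z)=f_k(x_{i,k})-f_k(z)\in[-1,1]$, and let $\E_k$ condition on the past and $f_k$. The conditional kernel of $o_k$ belongs to $\mathcal M$. Using $\sqrt{uv}\le(u+v)/2$, then $e^{\eta r_k}\le1+\eta r_k+\eta^2$ and \eqref{eq:exo}, we get
\[
\E_k\Big[e^{\eta r_k(z)/2}\Big(\frac{q_k(z)}{q_{k+1}(z)}\Big)^{1/4}\Big]
\le\frac12\E_k\Big[e^{\eta r_k(z)}+\sqrt{\frac{q_k(z)}{q_{k+1}(z)}}\Big]\le1+\epsilon,
\qquad\epsilon:=\frac{2\eta}T+3\eta^2\kappa^2V.
\]
For each $z\in\A$, the process
\[
\exp\Big(\frac\eta2\sum_{k\le K}r_k(z)-K\epsilon\Big)\Big(\frac{q_1(z)}{q_{K+1}(z)}\Big)^{1/4}
\]
is thus a nonnegative supermartingale starting at $1$. Put $\Lambda=\ln(|\A|/\gamma)$. By Ville's inequality and a union bound, with probability at least $1-\gamma$ all these processes stay below $e^\Lambda$. Since $q_1(z)/q_{K+1}(z)\ge e^{-\Lambda}$, on this event
\[
\sum_{k\le K}r_k(z)\le\frac{5\Lambda}{2\eta}+4+6\eta\kappa^2VT\qquad\text{for all }K\le T,\ z\in\A.
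\]
If $\Lambda\le\kappa^2VT$, the choice $\eta=\sqrt{\Lambda/(\kappa^2VT)}$ bounds the right side by $4+10\kappa\sqrt{VT\Lambda}$. Otherwise this bound exceeds $T$ and holds trivially. Finally, $\kappa\sqrt\Lambda\lesssim d^{5/2}\ln(dT/\gamma)$.
\end{proof}

\section*{B. Proof of the Lemma for Algorithm \ref{alg:random}}
\begin{proof}[Proof of Lemma \ref{lem:mlmc}]
Let $\hat p$ be the mean of $s$ independent Bernoulli variables with parameter $p$, and put $D=|\min\{\hat p,\alpha\}-\min\{p,\alpha\}|$. If $p\le\alpha$, then $\E D^2\le p/s\le\alpha/s$. If $p>\alpha$, then $D=(\alpha-\hat p)_+\le(\alpha/p)(p-\hat p)_+$, so $\E D^2\le\alpha^2/(ps)\le\alpha/s$. Apply \eqref{eq:distortion} to the empirical and the true law, and use Jensen's inequality in $y$. This gives
\begin{equation}\label{eq:mse}
\E\big(\hat C_s-\bar C(x)\big)^2\le\frac1{\alpha s}.
\end{equation}
Averaging \eqref{eq:mlmc} over $\ell$ produces a telescoping sum, so $G(x)=\E\hat C_{n2^L}$. For each realization of the noise, the empirical CVaR is convex in $x_i$ and lies in $[0,1]$. The same is therefore true of $G$, and \eqref{eq:mse} bounds its bias.

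By \eqref{eq:mse} again, $\E(\hat C_{n2^l}-\hat C_{n2^{l-1}})^2\le6/(\alpha n2^l)$. Hence
\[
\E Y^2\le2+2\sum_{l=1}^L\frac{2^l}\theta\cdot\frac6{\alpha n2^l}=2+\frac{12L}{\alpha n\theta}.
\]
The bound on $|Y|$ follows from $\hat C_s\in[0,1]$.
\end{proof}

\section*{C. Proofs of the Lemmas for the Lower Bounds}

\subsection*{C.1 Proof of Lemma \ref{lem:short}}
We use the dual form of Bernstein's theorem on the polynomial approximation of $|u|$; see \cite[Lemma 1]{CL} and \cite{LNS}. There is a universal $c_0>0$ such that, for every even $r\ge2$, two probability measures $\mu_+$ and $\mu_-$ on $[-1,1]$ have equal moments up to order $r$ and satisfy
\begin{equation}\label{eq:gap}
\int|u|\,d\mu_+-\int|u|\,d\mu_-\ge c_0/r.
\end{equation}
By Carath\'eodory's theorem applied to $(u,\dots,u^r,|u|)$, each may be taken to have at most $r+2$ atoms.

\begin{proof}[Proof of Lemma \ref{lem:short}]
\emph{Step 1: the game.} Let $r$ be the least even integer with $2^r\ge8T$. Put
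\[
s=nM,\qquad v=\alpha(1-\alpha),\qquad h=\sqrt{vr/(12s)}.
\]
For small $c_2$ we have $h\le v$, so $\alpha+hu\in[0,1]$ whenever $|u|\le1$. The CVaR of a Bernoulli variable with parameter $p$ is $\phi(p)=\min\{1,p/\alpha\}$, and
\[
\phi(\alpha+hu)=1+\frac h{2\alpha}(u-|u|)\in[1-h/\alpha,\,1].
\]
The measures $\mu_\pm$ have the same mean. By \eqref{eq:gap}, we can write $\int\phi(\alpha+hu)\,d\mu_\pm=\bar c\mp\Delta$, where $\bar c\in[0,1]$ and
\begin{equation}\label{eq:Delta}
\Delta\ge\frac{c_0h}{4\alpha r}\gtrsim\sqrt{\frac{1-\alpha}{\alpha nM\ln T}}.
\end{equation}

Let $p_1,\dots,p_I$ list the values $\alpha+hu$ at the atoms of $\mu_\pm$, and let $p_0=\alpha\bar c$. The opponent chooses $y$ in the simplex $\{y\in\mathbb{R}^{I+1}:y\ge0,\ \sum_jy_j\le1\}$. With $\xi$ uniform on $[0,1]$, the cost of agent $i$ at its action $x\in[0,1]$ is
\[
J_i(x,y,\xi)=Ux\Big(\max_{0\le j\le I}y_j\mathbf 1\{\xi\le p_j\}-\bar c\Big).
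\]
For every $\xi$, this cost is linear in $x$, bounded by $U$ and $\sqrt2U$-Lipschitz. The game is thus admissible. At the vertex $\mathbf e_j$, we have $C_i(x,\mathbf e_j)=Ux(\phi(p_j)-\bar c)$, which vanishes for $j=0$.

Call a block short if its length is at most $M$. The opponent first draws a uniform sign. In each short block, it draws a fresh $u$ from the measure $\mu_\pm$ with that sign and plays the vertex for $\alpha+hu$. In every other block it plays $\mathbf e_0$. If all blocks are short, this rule does not depend on the timetable.

\emph{Step 2: the sign is hard to detect.} The observations of agent $i$ are functions of its own actions and of the bits $\mathbf 1\{\xi\le p_j\}$ for the vertices played. A short block produces at most $s$ bits. For bits $\zeta_1,\dots,\zeta_s$, put $\chi_j=(\zeta_j-\alpha)/\sqrt v$. Relative to the product Bernoulli law with parameter $\alpha$, the two laws of $s$ bits from one block have densities
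\[
\mathcal L_\pm=\int\prod_{j=1}^s\big(1+hu\chi_j/\sqrt v\big)\,d\mu_\pm(u).
\]
Products of distinct $\chi_j$ are orthonormal, and the moments of $\mu_\pm$ agree up to order $r$. Using $\binom sl\le(es/l)^l$, we obtain
\[
\|\mathcal L_+-\mathcal L_-\|_2^2\le4\sum_{l>r}\binom sl\Big(\frac{h^2}v\Big)^l\le4\sum_{l>r}\Big(\frac{er}{12l}\Big)^l\le4\cdot4^{-r}.
\]
The total variation distance for one short block is therefore at most $2^{-r}$. The bits of the other blocks have the same law under both signs. Given the sign, the bits of different blocks are independent. The two laws of the whole action sequence of agent $i$ are thus within $T2^{-r}\le1/8$ in total variation.

\emph{Step 3: the regret.} All sums below run over short blocks. Let $x_k$ be the action of agent $i$ in block $k$, and let $g_k=\phi(p_j)-\bar c$ for the vertex $\mathbf e_j$ played there. Under the sign $\pm$, the variable $g_k$ has mean $\mp\Delta$ and is independent of the past and of $x_k$. Compare with $z=1$ under the sign $+$, and with $z=0$ under the sign $-$. In both cases,
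\[
\frac{\Reg(T,z)}U=\sum_km_k(x_k-z)g_k=\Delta\sum_km_k|x_k-z|+\Psi,
\]
where $\Psi$ is a sum of martingale differences with $\E\Psi^2\le(h/\alpha)^2MT$. By Chebyshev's inequality and \eqref{eq:Delta}, $\PP\{|\Psi|>\Delta T/8\}\lesssim r^2M/T$. This probability is at most $1/16$ for small $c_2$.

Let $A$ be the event $\sum_km_kx_k\ge\frac12\sum_km_k$. We have $\sum_km_k|x_k-z|\ge T/4$ on $A$ under the sign $-$, and on $A^c$ under the sign $+$. By Step 2, one of these two situations occurs with probability
\[
\tfrac12\big(\PP_-(A)+\PP_+(A^c)\big)\ge7/16.
\]
Hence $\Reg(T)\ge U\Delta T/8$ with probability at least $3/8$, and \eqref{eq:Delta} gives the claim.
\end{proof}

To obtain a scalar opponent, parametrize the polygonal path through $\mathbf e_0,\dots,\mathbf e_I$ by $[0,1]$ at constant speed. This multiplies the Lipschitz constant by at most $\sqrt2I\lesssim\ln T$. Dividing the cost by that factor restores admissibility and divides the lower bound by the same factor.

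\subsection*{C.2 Proof of Lemma \ref{lem:long}}
\begin{proof}
We use the standard random-sign construction. Let $J_i(x,y)=Uxy$ with $x\in[0,1]$ and $y\in[-1,1]$. The opponent plays an independent uniform sign $y_k$ in each block. Put $\Sigma=\sum_km_ky_k$ and $\sigma^2=\sum_km_k^2$. Then
\[
R:=\frac{\Reg(T)}U=\sum_km_ky_k\Big(x_k-\frac12\Big)+\frac{|\Sigma|}2.
\]
The first term is a sum of martingale differences. Each of the two terms has $L^2$ norm at most $\sigma/2$, so $\|R\|_2\le\sigma$. Since $\E\Sigma^4\le3\sigma^4$, H\"older's inequality gives $\E|\Sigma|\ge\sigma/\sqrt3$, and hence $\E R\ge\sigma/(2\sqrt3)$. By Cauchy--Schwarz,
\[
\tfrac12\E R\le\E\big[R\,\mathbf 1\{R\ge\tfrac12\E R\}\big]\le\sigma\,\PP\{R\ge\tfrac12\E R\}^{1/2}.
\]
Thus $R\ge\sigma/(4\sqrt3)\ge\sigma/7$ with probability at least $1/48$.
\end{proof}

\end{document}
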